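\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\Large\bf Shortest 1-D optical cavities with prescribed\\[2pt] and degenerate high-Q resonances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We consider one-sided open 1-D cavities with permittivity in a fixed range $\ep_1\le\ep(s)\le\ep_2$. We ask how long such a cavity must be to have $m$ prescribed resonances, repetitions allowed. Suppose that the resonances lie in a narrow band around a frequency $\alpha$ and that the sum of their decay rates is small compared with $\alpha$. We then give an explicit formula for the minimal length. Its error is $O(m)$ wavelengths plus a relative error of the order of the relative bandwidth, with constants independent of $m$.

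It follows that the least decay rate of a resonance of multiplicity $m$ in a cavity of length $l$ equals $\alpha\exp(-2\gamma\alpha l/(2m-1))$ up to a bounded factor, provided $(2m-1)\ln(Cm)\le2\gamma\alpha l$. Here the speed of light is $1$ and $\gamma$ is the root of an explicit equation. If the outer permittivity is not in $[\ep_1,\ep_2]$, the largest possible multiplicity is asymptotic to $\gamma\alpha l/\ln(\alpha l)$ as $\alpha l\to\infty$. For a fixed number of resonances that approach several distinct positive frequencies, the leading term of the minimal length is expressed through the attenuation rates of periodic media.

\section{Introduction}

Light stored in an open cavity gradually escapes. The free oscillations of the field therefore have complex frequencies $\om=\alpha-\ii\beta$, known as quasi-normal (QN) eigenvalues or resonances. Here $\alpha$ is the frequency, $\beta>0$ is the decay rate, and $\alpha/2\beta$ is the Q-factor. With given materials and a given amount of space, $\beta$ cannot be made arbitrarily small.

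For layered cavities, Karabash \cite{K1,K2} proved that minimizers of $\beta$ at a given frequency exist, consist of the two extreme materials, and obey a nonlinear eigenvalue problem. Osting and Weinstein \cite{OW} obtained related structural results and a lower bound on $\beta$ of the form $c\exp(-C\alpha^2)$. Karabash, Koch, and Verbytskyi \cite{KKV} studied the dual problem of finding the shortest cavity with one given QN eigenvalue, and reduced it to minimum-time control.

In these works, degenerate QN eigenvalues are a difficulty that the analysis has to get around. In Optics they are also a goal. Under the name of exceptional points, they are proposed for sensing and for the control of spontaneous emission \cite{W1,P}. Filters and delay lines likewise need many resonances in a narrow band \cite{Mi}. For strings without two-sided bounds on the coefficient, the possible spectra were described by Krein and Nudelman \cite{KN}. Exceptional points of 1-D resonator systems are studied in \cite{Am}, and bounds for matrix models are given in \cite{W2}. These results do not determine which groups of resonances fit into a cavity of given length made of given materials.

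The present paper answers this question for narrow groups with a small total decay rate. Let $\om_1,\dots,\om_m$ be such a group, with decay rates $\beta_j$, in units where the central frequency is $1$. Theorem \ref{t main} states that the shortest cavity with these QN eigenvalues has length
\[
L\approx\frac1{2\gamma}\,\max_j\Big(\ln\frac1{\beta_j}+2\sum_{k\ne j}\ln\frac1{|\om_j-\overline{\om_k}|}\Big),
\]
with an error estimate whose constants do not depend on $m$. The number $\gamma$ is the largest attenuation per unit length that the two materials allow. The first term is the cost of a single resonance. The new feature is the second term, a logarithmic repulsion between resonances.

Three consequences are derived in Section \ref{s main}. They concern the least decay rate at a given multiplicity, the largest multiplicity (when the outer permittivity lies outside the allowed range), and the number of resonances in a narrow band. For instance, if $Q$ is the best Q-factor at a given large length, then the best Q-factor of a double resonance is of order $Q^{1/3}$. Section \ref{s several} treats a fixed number of resonances near several distinct frequencies.

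The lower bound on $L$ is obtained in Sections \ref{s basic} and \ref{s lower}. It uses three known ideas: extremal norms of switched systems \cite{Ma}, subharmonicity of growth rates \cite{CS}, and the cone argument behind the avalanche principle \cite{GS}. Cavities that attain the bound are built in Sections \ref{s chain} and \ref{s defects}. Their layout is that of coupled-resonator filters \cite{Co}, whose idealized model is a dissipative Jacobi matrix \cite{AT}. That model is only approximate, and an arbitrarily small error can split a degenerate eigenvalue. We obtain the prescribed eigenvalues exactly by a degree argument, which rests on a priori bounds that are uniform in $m$.

\section{The physical model and the design problem}

We take the speed of light equal to $1$. The cavity occupies $0<s<l$. It is backed by a perfect conductor at $s=0$ and radiates into a medium of constant permittivity $\ep_\infty\ge1$ at $s=l$. Fix $1\le\ep_1<\ep_2$, and write $n_k=\sqrt{\ep_k}$ for $k=1,2,\infty$. At normal incidence, a field $E(s)e^{-\ii\om t}$ satisfies
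\begin{equation}\label{e E}
E''=-\om^2\ep(s)E,\qquad E(0)=0,\qquad E'(l)=\ii\om n_\infty E(l).
\end{equation}
A slab or a cavity is \emph{admissible} if $\ep$ is measurable and $\ep_1\le\ep\le\ep_2$. It is \emph{layered} if it consists of finitely many layers with permittivities $\ep_1$ and $\ep_2$. As in \cite{K1}, the QN eigenvalues are the zeros of the entire function $F$ in (\ref{e F}) below, and their multiplicities are the orders of these zeros.

By a \emph{list} $S=(\om_1,\dots,\om_m)$ we mean a finite collection of points with $\beta_j=-\im\om_j>0$. Repetitions are allowed. Put $p_S(z)=\prod_j(z-\om_j)$. A cavity \emph{realizes} $S$ if $F/p_S$ is entire. The problem is to \emph{find the infimum $L(S)$ of the lengths of admissible cavities that realize $S$}.

Given a reference frequency $\alpha>0$, define
\begin{gather*}
\rho=\rho(S)=\max_j\frac{|\om_j-\alpha|}{\alpha},\qquad
w(S)=\max\Big\{\rho(S),\ \sum_j\frac{\beta_j}{\alpha}\Big\},\\
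\Delta=\Delta(S)=\alpha^{1-2m}\min_j\ \beta_j\prod_{k\ne j}|\om_j-\overline{\om_k}|^2 .
\end{gather*}
Note that
\begin{equation}\label{e Dr}
\Delta\le\rho\,(2\rho)^{2m-2}.
\end{equation}
Replacing $\ep(s)$ by $\ep(s/\alpha)$ multiplies the length by $\alpha$ and divides the QN eigenvalues by $\alpha$. We therefore take $\alpha=1$ in Sections \ref{s basic}--\ref{s defects}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\ep_1,\ep_2,\ep_\infty$.

\section{QN eigenvalues and transfer matrices: basic properties}\label{s basic}

\subsection{The characteristic function}

In terms of $Y=(Y_1,Y_2)^\top=(n_1E,E'/z)^\top$, the equation $E''=-z^2\ep E$ reads
\begin{equation}\label{e Y}
Y'=z\begin{pmatrix}0&n_1\\-\ep/n_1&0\end{pmatrix}Y .
\end{equation}
The transfer matrix $T(z)$ of a slab is entire, is real for real $z$, and has determinant $1$. In particular, $\|T(z)\|\ge1$. A layer of permittivity $\ep_1$ and thickness $t$ has transfer matrix $R(zn_1t)$, where
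\[
R(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.
\]

We write $f^*(z)=\overline{f(\bar z)}$ and call $f$ \emph{real} if $f^*=f$. Let $Y(0)=(0,1)^\top$ and $\nu=n_\infty/n_1$. The characteristic function of (\ref{e E}) is
\begin{equation}\label{e F}
F(z)=Y_2(l)-\ii\nu Y_1(l).
\end{equation}
Put $H=\diag(\ep/n_1,n_1)$, so that $H\ge I$. Differentiating $\im(Y_1\overline{Y_2})$ in $s$, one obtains
\begin{equation}\label{e energy}
|F(z)|^2-|F^*(z)|^2=4\nu\im z\int_0^l\langle HY,Y\rangle\dd s .
\end{equation}
Thus $F$ has no zeros with $\im z>0$. It has no real zeros either, since $Y(l)$ is real and nonzero for real $z$.

The bracket $[X,Y]=X_1Y_2-X_2Y_1$ is preserved by matrices of determinant $1$. Any family of real solutions that depends smoothly on real $z$ satisfies
\begin{equation}\label{e dz}
[\partial_zY,Y]'=\langle HY,Y\rangle .
\end{equation}

\subsection{Maximal growth at a real frequency}

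Define $\gamma>0$ and $d_1,d_2$ by
\begin{equation}\label{e gamma}
\begin{gathered}
\frac12\ln\frac{\ep_2+\gamma^2}{\ep_1+\gamma^2}=\gamma(d_1+d_2),\\
d_1=\frac{\pi/2-\arctan(\gamma/n_1)}{n_1},\qquad
d_2=\frac{\pi/2+\arctan(\gamma/n_2)}{n_2}.
\end{gathered}
\end{equation}
The left side of the first equation minus its right side is positive at $\gamma=0$ and has derivative $-(d_1+d_2)<-\pi/2n_2$. So there is exactly one positive root. Let $\ep_{\rm per}$ be the periodic medium on $s\ge0$ whose cell is a layer of $\ep_1$ of thickness $d_1$ followed by a layer of $\ep_2$ of thickness $d_2$.

\begin{lemma}\label{l growth}
There is $C_0\ge1$ such that $\|T(1)\|\le C_0e^{\gamma l}$ for every admissible slab of length $l$. At $z=1$, the cell of $\ep_{\rm per}$ multiplies the vector $(0,1)^\top$ by $-e^{\gamma(d_1+d_2)}$.
\end{lemma}

\begin{proof}
Let $E$ be a nontrivial real solution at $z=1$, and let $y=E'/E$. Then $y'=-\ep-y^2$. Put $\ep^\sharp(y)=\ep_1$ for $y>\gamma$ and $\ep^\sharp(y)=\ep_2$ otherwise, and define
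\[
N=|E|\exp\int_\gamma^y\frac{x-\gamma}{\ep^\sharp(x)+x^2}\dd x .
\]
As $y\to+\infty$ and $y\to-\infty$, the ratio $N/|E'|$ tends to $(\ep_1+\gamma^2)^{-1/2}e^{-\gamma d_1}$ and $(\ep_2+\gamma^2)^{-1/2}e^{\gamma d_2}$, respectively. These limits coincide by (\ref{e gamma}). Hence $N$ is a continuous positive function of $Y\ne0$, homogeneous of degree $1$, and so it is comparable with $|Y|$. Away from the isolated zeros of $E$,
\[
(\ln N)'=\gamma+\frac{(y-\gamma)(\ep^\sharp(y)-\ep)}{\ep^\sharp(y)+y^2}\le\gamma .
\]
This gives the bound. In the medium $\ep_{\rm per}$, the function $y$ falls from $+\infty$ to $\gamma$ in the first layer and from $\gamma$ to $-\infty$ in the second. So $\ep=\ep^\sharp(y)$, equality holds throughout, and the cell ends at the next zero of $E$.
\end{proof}

\section{Growth at complex frequencies and a lower bound on the length}\label{s lower}

On a circle around $z=1$, the growth rate of $T(z)$ may exceed $\gamma$. We show that, if the circle is small, its average does not.

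\begin{lemma}\label{l mean}
There is $\delta_0\in(0,1)$ such that, for every admissible slab of length $l$,
\[
\frac1{2\pi}\int_0^{2\pi}\ln\|T(1+\delta_0e^{\ii\theta})\|\dd\theta\le\gamma l+C .
\]
\end{lemma}

\begin{proof}
Let $h$ be a large constant, fixed below. Cut the slab into blocks of length $h$ with transfer matrices $T_1,T_2,\dots$. The remainder affects only $C$. Choose $\delta_0$ so that $\|T(z)-T(1)\|\le e^{-\gamma h}$ for $|z-1|\le\delta_0$ and all admissible slabs of length at most $2h$. For such slabs and such $z$ we have $\|T(z)\|\le2\|T(1)\|$.

Call a pair of adjacent blocks \emph{weak} if $\|T_{j+1}(1)T_j(1)\|\le e^{2\gamma h}/(6C_0)$, and select a maximal family of disjoint weak pairs. Each selected pair contributes at most $2\gamma h-\ln(3C_0)$ to the average. The other blocks form runs that contain no weak pair. The number of runs exceeds the number of selected pairs by at most one. It is therefore enough to show that a run of $n$ blocks contributes at most $\gamma nh+\ln(3C_0)$. This is clear for $n=1$.

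Let $n\ge2$, and let $\Pi=T_n\cdots T_1$ be the matrix of the run. By Lemma \ref{l growth} and the absence of weak pairs, the numbers $\mu_j=\|T_j(1)\|$ lie between $e^{\gamma h}/(6C_0^2)$ and $C_0e^{\gamma h}$. The singular value decomposition of $T_j(1)$ gives real unit vectors $x_j,y_j$ with
\[
\|\mu_j^{-1}T_j(z)-y_jx_j^\top\|\le\epsilon\qquad(|z-1|\le\delta_0),
\]
where $\epsilon\to0$ as $h\to\infty$. Put $c_0=1/(24C_0^3)$ and fix $h$ so that $\epsilon\le c_0^2/2$. Since no pair is weak, $|x_{j+1}^\top y_j|\ge4c_0-3\epsilon\ge2c_0$.

Let $\mathcal C_j$ be the cone of nonzero complex vectors $X$ with $|x_j^\top X|\ge c_0|X|$. For $X\in\mathcal C_j$, the vector $T_j(z)X$ is a nonzero multiple of a vector within distance $c_0/2$ of $y_j$. If $j<n$, it therefore lies in $\mathcal C_{j+1}$. By induction,
\[
|y_n^\top\Pi(z)X|\ge\tfrac12|\Pi(z)X|>0\qquad(X\in\mathcal C_1).
\]

Complete $x_1$ to a real orthonormal basis $x_1,x'$. Put $f=y_n^\top\Pi x_1$ and $\wt f=y_n^\top\Pi x'$. Taking $X=x_1+\tau x'$ with complex $|\tau|\le1$, we get $|\wt f|<|f|$. Taking $X=(x_1\pm x')/\sqrt2$, we get $\|\Pi\|^2\le4(|f|^2+|\wt f|^2)$. Thus $\|\Pi\|\le3|f|$, and $\ln|f|$ is harmonic in the disc. Its average over the circle equals $\ln|f(1)|\le\gamma nh+\ln C_0$.
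\end{proof}

\begin{lemma}\label{l lower}
If an admissible cavity of length $l$ realizes a list $S$ with $\rho\le\delta_0/2$, then
\[
2\gamma l\ge(1-C\rho)\ln(1/\Delta)-Cm .
\]
\end{lemma}

\begin{proof}
For $|z|\le2$ we have $F(z)=1+O(l)$ as $l\to0$. Hence $l\ge c$, and the integral in (\ref{e energy}) is at least $c$ for these $z$. With $z=\om_j$, this identity gives $|F(\overline{\om_j})|^2\ge c\beta_j$. Put $G=F/p_S$ and take an index $j$ at which the minimum defining $\Delta$ is attained. Then $|p_S(\overline{\om_j})|^2=4\beta_j\Delta$, and so
\begin{equation}\label{e G}
|G(\overline{\om_j})|^2\ge c/\Delta .
\end{equation}
On the circle $|z-1|=\delta_0$ we have $|p_S|\ge(\delta_0/2)^m$, hence $\ln|G|\le\ln\|T\|+Cm$. The function $\ln|G|$ is subharmonic, $\ln\|T\|$ is nonnegative, and the Poisson kernel of the disc at $\overline{\om_j}$ is at most $1+C\rho$. Lemma \ref{l mean} now yields
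\[
\ln|G(\overline{\om_j})|\le(1+C\rho)\gamma l+Cm .
\]
Combining this with (\ref{e G}) completes the proof.
\end{proof}

\section{Chains of weakly coupled resonators}\label{s chain}

This section deals with tridiagonal determinants whose entries depend on $z$. Fix $\kappa>0$, $K\ge1$, and $0<\delta\le\min\{1,\kappa/K\}$. Let $U$ be the disc $|z-1|\le\delta$. The constants of this section depend on $\kappa,K,\delta$, but never on $m$.

A \emph{chain with parameters} $b\in\RR^m$ and $\ell\in(0,\infty)^m$ consists of functions $u_j,g_j$ ($1\le j\le m$) and $q$, holomorphic on $U$. The functions $u_j$ and $g_j$ are real, and on $U$
\begin{itemize}
\item[(C1)] $\re u_j'\ge1/K$, \ $|u_j'|\le K$, \ $|u_j(1)-b_j|\le K\exp(-\kappa\min_k\ell_k)$;
\item[(C2)] $|g_j(z)-2\kappa\ell_j|\le K(1+\ell_j|z-1|)$;
\item[(C3)] $\re q\ge1/K$, \ $|q|\le K$.
\end{itemize}
In the next section, $b_j$ will be the detuning of the $j$-th resonator and $\ell_j$ the length of the mirror that follows it. The couplings $v_j=e^{-g_j}$ are positive for real $z$ and satisfy
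\begin{equation}\label{e v}
e^{-K-3\kappa\ell_j}\le|v_j|\le e^{K-\kappa\ell_j}.
\end{equation}
The \emph{characteristic function} $\Phi$ of the chain is defined by
\begin{equation}\label{e rec}
\begin{gathered}
D_0=1,\qquad D_1=u_1,\qquad D_j=u_jD_{j-1}-v_{j-1}D_{j-2},\\
\Phi=D_m+\ii qv_mD_{m-1}.
\end{gathered}
\end{equation}
The functions $D_j$ are real, and two consecutive ones have no common zero.

\begin{lemma}\label{l apriori}
For every sufficiently large $\ell_*$ there is $w_0>0$, independent of $m$, with the following property. Let a chain have parameters in
\[
\mathcal B=\{(b,\ell):\ |b_j|\le\delta/(4K),\ \ \ell_j\ge\ell_*\ \text{ for all }j\}.
\]
Then $\Phi$ has exactly $m$ zeros in $U$, none of them on $\partial U$. If these zeros form a list $S$ with $w(S)\le w_0$, then $(b,\ell)$ is an interior point of $\mathcal B$ and
\begin{equation}\label{e sum}
2\kappa\sum_j\ell_j\le(1+C\rho)\ln(1/\Delta)+Cm .
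\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=\delta/K$ and $\vartheta=e^{K-\kappa\ell_*}$. Then $|v_j|\le\vartheta$ and $|u_j(1)-b_j|\le\vartheta$. By the choice of $\ell_*$, we may assume that $\vartheta$ is as small as needed in terms of $K$ and $\delta$.

\emph{Step 1. The number of zeros.} By (C1), $u_j(z)-u_j(1)=(z-1)\hat u_j(z)$ with $\re\hat u_j\ge1/K$. On $\partial U$, this product has modulus at least $\sigma$ and winding number $1$. The ratios $\pi_j=D_j/D_{j-1}$ satisfy
\begin{equation}\label{e pi}
\pi_1=u_1,\qquad\pi_j=u_j-\frac{v_{j-1}}{\pi_{j-1}},\qquad
\Phi=\pi_1\cdots\pi_{m-1}(\pi_m+\ii qv_m).
\end{equation}
Assume $\vartheta(1+K+2/\sigma)\le\sigma/4$. By induction, $\pi_j$ differs from $(z-1)\hat u_j$ by at most $\sigma/2$ on $\partial U$. The same holds for $\pi_m+\ii qv_m$ in place of $\pi_m$. Hence $\Phi$ has $m$ zeros in $U$, and $|\Phi|\ge(\sigma/2)^m$ on $\partial U$.

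From now on, let these zeros form a list $S$. Write $p=p_S$ and $w=w(S)$. The function $G=\Phi/p$ has no zeros in $U$. By the minimum principle,
\begin{equation}\label{e Gmin}
|G|\ge(4K)^{-m}\quad\text{in }U.
\end{equation}

\emph{Step 2. The parameters are interior.} Let $\Lambda\ge2$ be a large constant and put $\eta=\Lambda w$. We take $w_0$ so small that $2K\eta\le\delta$. For $|z-1|\ge\eta$, the product
\[
\frac{p}{p^*}=\prod_j\Big(1+\frac{2\ii\beta_j}{z-\overline{\om_j}}\Big)
\]
and its reciprocal differ from $1$ by at most $e^{2/(\Lambda-1)}-1$. On $\partial U$, the function
\[
\frac{\Phi}{\Phi^*}=\frac{\pi_m+\ii qv_m}{\pi_m-\ii q^*v_m}
\]
differs from $1$ by at most $4K\vartheta/\sigma$. So the holomorphic function $G/G^*$ is close to $1$ on $\partial U$, and therefore in all of $U$. If $\Lambda$ is large and $\vartheta$ is small, it follows that $|\Phi/\Phi^*-1|\le K^{-2}$ at all real $x$ with $\eta\le|x-1|\le\delta$. This inequality reads $2v_m|D_{m-1}|\re q\le K^{-2}|\Phi|$. By (C3), it implies
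\begin{equation}\label{e last}
v_m|D_{m-1}|\le|D_m|\qquad(x\in\RR,\ \ \eta\le|x-1|\le\delta).
\end{equation}
In particular, $D_m$ does not vanish at these points.

By Step 1, all $D_j$ are positive at $1+\delta$. Suppose that one of them vanishes in $[1+\eta,1+\delta]$, and take the largest such point. There all $D_k$ are nonnegative, and $D_j=0$ for some $1\le j<m$. Then $D_{j+1}=-v_jD_{j-1}$ forces $D_{j-1}=0$, which is impossible. So all $\pi_j$ are positive at $1+\eta$. At this point, (\ref{e pi}) and (\ref{e last}) give
\[
0<\pi_j\le u_j,\qquad v_{j-1}\le u_{j-1}u_j,\qquad v_m\le u_m .
\]
The same argument, applied to $(-1)^jD_j$ on $[1-\delta,1-\eta]$, shows that $u_j(1-\eta)<0$. Hence $|u_j|\le2K\eta$ on $[1-\eta,1+\eta]$, and
\begin{equation}\label{e small}
\begin{gathered}
|b_j|\le2K\eta+\vartheta,\\
v_j(1+\eta)\le(2K\eta)^2\quad(j<m),\qquad v_m(1+\eta)\le2K\eta .
\end{gathered}
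\end{equation}
If $w_0$ is small, this and (\ref{e v}) give $|b_j|<\delta/(4K)$ and $\ell_j>\ell_*$.

\emph{Step 3. The total length.} Define $\wt D_j$ and $\wt\Phi$ by (\ref{e rec}), but with $\wt D_0=0$ and $\wt D_1=1$. Then $\wt D_mD_{m-1}-\wt D_{m-1}D_m=v_1\cdots v_{m-1}$, so
\begin{equation}\label{e wr}
\frac{\wt\Phi}{\Phi}=\frac{\wt\Phi^*}{\Phi^*}-\frac{\ii(q+q^*)\,v_1\cdots v_m}{\Phi\Phi^*}.
\end{equation}
The ratio $\Phi/\wt\Phi$ is the continued fraction $u_1-v_1/(u_2-\cdots)$ that ends with $u_m+\ii qv_m$. The induction of Step 1, run from the last index to the first, shows that this ratio differs from $u_1$ by at most $\vartheta(K+2/\sigma)$ on $\partial U$. The function $u_1$ has one zero in $U$, and $|u_1'|\le K$. For small $\vartheta$ we therefore have
\[
\Big|\oint_{\partial U}\frac{\wt\Phi}{\Phi}\dd z\Big|\ge\frac\pi K .
\]

Move the contour to the boundary $\Gamma$ of the half-disc $\{|z-1|<2\rho,\ \im z<0\}$, which contains $S$. The first term on the right of (\ref{e wr}) has no poles in the closure of this half-disc. By (C2) and (\ref{e Gmin}),
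\begin{equation}\label{e cont}
1\le C^m\exp\Big(-2(\kappa-K\rho)\sum_j\ell_j\Big)\int_\Gamma\frac{|\mathrm{d}z|}{|pp^*|}.
\end{equation}
By (\ref{e Dr}), the semicircle contributes at most $2\pi\rho^{1-2m}\le2\pi4^{m-1}/\Delta$ to the integral. For real $x$, let $\om_j$ be a point of $S$ nearest to $x$. Then $|\om_j-\overline{\om_k}|\le2|x-\om_k|$ for all $k$, and so
\[
\frac1{|p(x)|^2}\le\frac{4^{m-1}}{\Delta}\sum_{k}\frac{\beta_k}{|x-\om_k|^2}.
\]
Thus the real segment contributes at most $\pi m4^{m-1}/\Delta$. For small $w_0$, (\ref{e cont}) now implies (\ref{e sum}).
\end{proof}

\begin{lemma}\label{l degree}
Let $w(S)\le w_0$, and let $L'$ be such that $2\kappa L'$ exceeds the right side of (\ref{e sum}). Suppose that a chain with parameters $(b,\ell)$ is assigned to each point of
\[
\mathcal B'=\Big\{(b,\ell)\in\mathcal B:\ \sum_j\ell_j\le L'\Big\},
\]
continuously in the uniform norm on $U$. Then one of these chains has $S$ as the list of zeros of $\Phi$.

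The same holds simultaneously for finitely many lists and chains, each with its own constants and parameters. Every chain may then also depend continuously on the parameters of the others.
\end{lemma}

\begin{proof}
Let $\Psi(b,\ell)\in\mathbb C^m$ consist of the lower coefficients of the monic polynomial that has the same zeros as $\Phi$ in $U$. This is a continuous map between spaces of real dimension $2m$. Conditions (C1)--(C3) are convex, so we may deform $(u_j,g_j,q)$ linearly to the model chain
\[
u_j=z-1+b_j,\qquad g_j=2\kappa\ell_j,\qquad q=1 .
\]
By Lemma \ref{l apriori}, $\Psi\ne p_S$ on $\partial\mathcal B'$ throughout the deformation. The Brouwer degree of $\Psi$ at $p_S$ is therefore the same as for the model.

In the model, $\Phi$ is itself a monic polynomial, defined for all $(b,\ell)\in\RR^{2m}$. Its real and imaginary parts are $D_m$ and $v_mD_{m-1}$. The Euclidean algorithm recovers all parameters from them, so the model map is injective.

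Conversely, by the Hermite--Biehler theorem, $p_S=D_m+\ii v_mD_{m-1}$, where $v_m=\sum_j\beta_j>0$ and the monic real polynomials $D_m,D_{m-1}$ have real interlacing zeros. For such a pair, the Euclidean algorithm produces the recurrence (\ref{e rec}) with all $v_j>0$. So $p_S$ has a preimage $(b,\ell)\in\RR^{2m}$.

To locate it, replace each $\om_j$ by $1+\tau(\om_j-1)$, where $0<\tau\le1$. This multiplies $b_j$ and $v_m$ by $\tau$, and the other $v_j$ by $\tau^2$. For small $\tau$, the preimage is interior to $\mathcal B$. By Lemma \ref{l apriori}, it cannot reach $\partial\mathcal B$ as $\tau$ increases to $1$. By (\ref{e sum}), the preimage of $p_S$ is then interior to $\mathcal B'$. Hence the degree is $\pm1$.

For several chains, we deform all of them at once on the product of their parameter sets. Lemma \ref{l apriori} applies to each chain separately, and the final map is a product of model maps.
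\end{proof}

\section{Mirrors with defects}\label{s defects}

\subsection{Reduction of a cavity to a chain}

Let an admissible cavity be cut into consecutive sections $M_0,Z_1,M_1,\dots,Z_m,M_m$. We call the $M_j$ \emph{mirrors} and the $Z_j$ \emph{defects}. The mirror $M_0$ may be empty. At each cut and at both ends, let a real basis $P_+,P_-$ be given with
\[
[P_-,P_+]=1,\qquad|P_\pm|\le K_0,\qquad P_+=(0,1)^\top\ \text{ at }s=0 .
\]
The coordinates of a vector $X$ in such a basis are $[P_-,X]$ and $[X,P_+]$. We also write $M_j(z)$ and $Z_j(z)$ for the transfer matrices of the sections in these bases.

Let $\lambda$ be a real holomorphic function on $|z-1|\le1/K_0$ with $|\lambda|\le K_0$ and $\lambda(1)=\kappa>0$. Assume that
\begin{itemize}
\item[(R1)] $M_j(1)=\diag(e^{\kappa\ell_j},e^{-\kappa\ell_j})$ and $\|e^{-\lambda(z)\ell_j}M_j(z)\|\le K_0$ in this disc, for $0\le j\le m$;
\item[(R2)] the length of $Z_j$ lies in $[1/K_0,K_0]$, the upper left entry of $Z_j(1)$ is $b_j$, and its upper right entry is at least $1/K_0$.
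\end{itemize}

\begin{lemma}\label{l reduce}
There are $K,\delta,\ell_*$, depending only on $K_0$, $\kappa$, and the permittivities, with the following property. If $|b_j|\le\delta$ and $\ell_j\ge\ell_*$ for $1\le j\le m$, then $F$ coincides in $U$, up to a zero-free holomorphic factor, with the function $\Phi$ of a chain with parameters $(b,\ell)$. The chain depends continuously on the matrices $M_j,Z_j$ and on the basis at $s=l$.
\end{lemma}

\begin{proof}
All bounds below are uniform. We shrink the disc around $1$ finitely many times, using Cauchy's estimates. By (R1), the upper left entry $A_j$ of $M_j$ satisfies $|e^{-\lambda\ell_j}A_j-1|\le1/2$ near $z=1$. Hence
\[
M_j=V_j\diag(A_j,A_j^{-1})\,W_j .
\]
Here $V_j$ and $W_j$ are lower and upper triangular, respectively, with unit diagonal. They are real, bounded, and equal to $I$ at $z=1$. Put
\[
N_j=W_jZ_jV_{j-1}=\begin{pmatrix}a_j&e_j\\c_j&f_j\end{pmatrix}.
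\]
These matrices are real and bounded, and $N_j(1)=Z_j(1)$. So $\re e_j\ge c$ near $z=1$.

Define
\[
\binom{D_0}{X_0}=\binom10,\qquad\binom{D_j}{X_j}=N_j\binom{D_{j-1}}{A_{j-1}^{-2}X_{j-1}} .
\]
Since $\det N_j=1$, we have $X_j=(f_jD_j-D_{j-1})/e_j$. Therefore the $D_j$ satisfy (\ref{e rec}) with
\[
u_1=a_1,\qquad v_j=A_j^{-2}\frac{e_{j+1}}{e_j},\qquad u_{j+1}=a_{j+1}+v_jf_j\qquad(1\le j<m).
\]
Let $(\chi_+,\chi_-)=(-\ii\nu,1)(P_+,P_-)V_m$, with the basis taken at $s=l$. Put
\[
v_m=\frac{A_m^{-2}}{e_m},\qquad q=\frac{\ii\chi_-}{\chi_++\chi_-v_mf_m}.
\]
Then
\[
F=A_0\cdots A_m(\chi_+D_m+\chi_-A_m^{-2}X_m)=A_0\cdots A_m(\chi_++\chi_-v_mf_m)\,\Phi .
\]

Condition (C2) holds for the real branches $g_j=-\ln v_j$. At $z=1$ we have $|\chi_+|\ge c$ and $\re(\ii\chi_-/\chi_+)=\nu/|\chi_+|^2$. So (C3) holds, and the factor in front of $\Phi$ has no zeros, if $\delta$ is small and $\ell_*$ is large. The terms $v_jf_j$ and their derivatives are $O(e^{-\kappa\ell_j})$. Hence (C1) follows once we show that $a_j'(1)\ge c$.

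Suppose first that $b_j=0$, so that $c_j(1)=-1/e_j(1)$. Let $Y$ be the solution that equals $P_+$ at the beginning of $M_{j-1}$. Then $a_j=[P_-,Y]/(A_{j-1}A_j)$, where the bracket is taken at the end of $M_j$. At this point and at $z=1$, we have $Y=-A_{j-1}P_-/(e_jA_j)$. By (\ref{e dz}),
\[
a_j'(1)=\frac{e_j}{A_{j-1}^2}\,[\partial_zY,Y]=\frac{e_j}{A_{j-1}^2}\int\langle HY,Y\rangle\dd s ,
\]
with the integral taken over the three sections $M_{j-1},Z_j,M_j$. In $Z_j$ we have $|Y|\ge cA_{j-1}$. Thus $a_j'(1)\ge c$.

If $b_j\ne0$, multiply $Z_j(z)$ on the right by the constant matrix $\left(\begin{smallmatrix}1&0\\-b_j/e_j(1)&1\end{smallmatrix}\right)$. This makes the upper left entry vanish at $z=1$. Insertion of a constant matrix of determinant $1$ preserves $[\partial_zY,Y]$, so the previous computation applies to the modified product. The modification changes $a_j'(1)$ by $O(|b_j|)$, which is negligible for small $\delta$.
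\end{proof}

\subsection{Defects that act as rotations}

Suppose that a medium has real solutions $Y^\pm$ at $z=1$ with
\begin{equation}\label{e pm}
Y^+(0)=(0,1)^\top,\qquad[Y^-,Y^+]=1,\qquad|Y^\pm(t)|\le Ce^{\pm\kappa t}.
\end{equation}
Put $P_\pm(t)=e^{\mp\kappa t}Y^\pm(t)$. Let $\Theta(t)\in(0,\pi)$ be the angle for which $R(\Theta)P_+$ is a positive multiple of $P_-$. It is continuous in $t$, and $\sin\Theta=1/(|P_+||P_-|)\ge c$. For $|b|\le1/2$ define
\begin{equation}\label{e phi}
\phi(t,b)=\pi+\Theta(t)+\arcsin\big(b\sin\Theta(t)\big).
\end{equation}
Then $\pi<\phi<2\pi$ and $\sin(\phi-\pi)\ge\frac13\sin\Theta$. In the basis $P_\pm(t)$, the first row of $R(\phi)$ is
\begin{equation}\label{e row}
\big([P_-,R(\phi)P_+],\ [P_-,R(\phi)P_-]\big)=\big(b,\ |P_-|^2\sin(\phi-\pi)\big).
\end{equation}
So a slab with transfer matrix $R(\phi(t,b))$, inserted at the point $t$, has the entries required in (R2).

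\section{Shortest cavities and degenerate QN eigenvalues}\label{s main}

We can now prove the main result.

\begin{theorem}\label{t main}
There are $w_0,C>0$, depending only on $\ep_1,\ep_2,\ep_\infty$, such that the following holds. For every $\alpha>0$, every $m\ge1$, and every list $S$ of $m$ points with $w(S)\le w_0$,
\begin{equation}\label{e main}
\Big|\,2\gamma\alpha L(S)-\ln\frac1{\Delta(S)}\Big|\le C\Big(m+\rho(S)\ln\frac1{\Delta(S)}\Big).
\end{equation}
The upper bound is achieved by a layered cavity in which each point of $S$ has exactly the prescribed multiplicity. The lower bound requires only $\rho(S)\le w_0$.
\end{theorem}

\begin{proof}
Let $\alpha=1$. The lower bound is Lemma \ref{l lower}.

By Lemma \ref{l growth}, the cell of $\ep_{\rm per}$ has simple eigenvalues $-e^{\pm\lambda(z)(d_1+d_2)}$ for $z$ near $1$. Here $\lambda$ is real and holomorphic, and $\lambda(1)=\gamma$. Hence the Floquet solutions can be normalized to satisfy (\ref{e pm}) with $\kappa=\gamma$. Moreover, every piece of $\ep_{\rm per}$ of length $t$ satisfies $\|T(z)\|\le C|e^{\lambda(z)t}|$.

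Given $(b,\ell)$, put $t_0=0$ and $t_j=\ell_1+\dots+\ell_j$. Take $\ep_{\rm per}$ on $[0,t_m]$. For $1\le j\le m$, insert at $t_{j-1}$ a layer of permittivity $\ep_1$ and thickness $\phi(t_{j-1},b_j)/n_1$. The result is a layered cavity of length at most $t_m+2\pi m$, which depends continuously on $(b,\ell)$.

With the bases $P_\pm(t_j)$ and an empty $M_0$, conditions (R1) and (R2) hold with a constant $K_0$ independent of $m$. Lemma \ref{l reduce} gives a continuous family of chains on $\mathcal B$. By Lemma \ref{l degree}, for some parameters the zeros of $F$ in $U$ are exactly the points of $S$. The length of this cavity is bounded by means of (\ref{e sum}).
\end{proof}

Now fix the length $l$, as in \cite{K1}. Let $\beta^{(m)}_{\min}(\alpha)$ be the infimum of those $\beta$ for which $\alpha-\ii\beta$ is a QN eigenvalue of multiplicity at least $m$ of an admissible cavity of length $l$. We put $\inf\emptyset=+\infty$.

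\begin{theorem}\label{t ep}
There is $C$, depending only on $\ep_1,\ep_2,\ep_\infty$, such that
\begin{equation}\label{e ep}
\frac\alpha C\exp\Big(-\frac{2\gamma\alpha l}{2m-1}\Big)\le\beta^{(m)}_{\min}(\alpha)\le C\alpha\exp\Big(-\frac{2\gamma\alpha l}{2m-1}\Big).
\end{equation}
The lower bound holds for all $\alpha,l>0$ and $m\ge1$. The upper bound holds whenever $(2m-1)\ln(Cm)\le2\gamma\alpha l$.
\end{theorem}

\begin{proof}
Let $\alpha=1$, and let $S_\beta$ consist of $m$ copies of $1-\ii\beta$. Then $\rho=\beta$, $w=m\beta$, and $\Delta=4^{m-1}\beta^{2m-1}$. For $\beta\le w_0$ we have $\rho\ln(1/\Delta)\le Cm$, and Lemma \ref{l lower} gives the lower bound. For $\beta>w_0$ that bound is trivial.

For $\beta\le w_0/m$, consider the cavities in the family built above that realize $S_\beta$. By Lemma \ref{l lower} and (\ref{e sum}), the length $l'$ of each of them satisfies
\[
\Big|\frac{2\gamma l'}{2m-1}-\ln\frac1\beta\Big|\le C_1 .
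\]
Put $\beta_\pm=\exp(\pm C_1-2\gamma l/(2m-1))$. The assumption on $m$, with $C\ge e^{C_1}/w_0$, ensures that $\beta_+\le w_0/m$.

Choose one $L'$ that serves for all $\beta\in[\beta_-,\beta_+]$. For these $\beta$, the equation $\Psi=p_{S_\beta}$ has no solutions on $\partial\mathcal B'$ and has degree $\pm1$. By the Leray--Schauder continuation theorem \cite{Mw}, there is a connected set of solutions $(b,\ell,\beta)$ that meets both $\beta=\beta_-$ and $\beta=\beta_+$. On this set the length $l'$ is continuous. It is at least $l$ when $\beta=\beta_-$ and at most $l$ when $\beta=\beta_+$. So it equals $l$ for some solution with $\beta\le\beta_+$.
\end{proof}

The number $2m-1$ can be seen in the layout of these cavities. For fixed $m$ and $\beta\to0$, the bounds (\ref{e small}) and (\ref{e sum}) give
\[
\ell_j=\frac1\gamma\ln\frac1\beta+O(1)\quad(j<m),\qquad\ell_m=\frac1{2\gamma}\ln\frac1\beta+O(1).
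\]
Thus each of the $m-1$ inner mirrors is about twice as long as the output mirror.

Let $m_{\max}(\alpha)$ be the largest multiplicity of a QN eigenvalue with real part $\alpha$, over all admissible cavities of length $l$ and all decay rates.

\begin{theorem}\label{t mult}
If $\ep_\infty\notin[\ep_1,\ep_2]$, then
\[
m_{\max}(\alpha)=(1+o(1))\,\frac{\gamma\alpha l}{\ln(\alpha l)}\qquad\text{as }\alpha l\to\infty .
\]
\end{theorem}

\begin{proof}
We first derive a sum rule of the Bode--Fano type \cite{Fa}. For $y>0$, let $\psi''=y^2\ep\psi$, $\psi(0)=0$, and $\psi'(0)=1$. The function $\xi=y\psi/\psi'$ solves $\xi'=y(1-\ep\xi^2)$ with $\xi(0)=0$. By comparison with constant permittivities, and by (\ref{e F}),
\[
\frac{\tanh(n_2yl)}{n_2}\le\xi(l)\le\frac1{n_1},\qquad
\frac{F^*(\ii y)}{F(\ii y)}=\frac{1-n_\infty\xi(l)}{1+n_\infty\xi(l)} .
\]
Hence $|F^*(\ii y)/F(\ii y)|\ge c$. This holds for all $y$ if $\ep_\infty<\ep_1$, and for large $yl$ if $\ep_\infty>\ep_2$.

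By (\ref{e energy}), $F^*/F$ is holomorphic and bounded by $1$ in the upper half-plane. If the cavity realizes $S$, this function is divisible by $p_S^*$. The Schwarz lemma gives
\[
c^2\le\prod_j\frac{|\ii y-\overline{\om_j}|^2}{|\ii y-\om_j|^2}
=\prod_j\Big(1-\frac{4y\beta_j}{|\ii y-\om_j|^2}\Big).
\]
Taking $y=\max_j|\om_j|$, we obtain
\begin{equation}\label{e rule}
\sum_j\beta_j\le C\max_j|\om_j| .
\end{equation}

Let $\alpha l$ be large, and let $\alpha-\ii\beta$ have multiplicity $m$. By (\ref{e rule}), $m\beta\le C(\alpha+\beta)$. So either $m\le2C$ or $m\beta\le2C\alpha$. In the second case, the lower bound in (\ref{e ep}) gives
\[
(2m-1)\ln(cm)\le2\gamma\alpha l .
\]
Conversely, Theorem \ref{t ep} gives $m_{\max}(\alpha)\ge m$ whenever $(2m-1)\ln(Cm)\le2\gamma\alpha l$. For each of these two inequalities, the largest solution $m$ is asymptotic to $\gamma\alpha l/\ln(\alpha l)$.
\end{proof}

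For $\ep_\infty<\ep_1$, inequality (\ref{e rule}) holds at every length. So a restriction on $\sum_j\beta_j$ cannot in general be omitted from Theorem \ref{t main}.

\begin{corollary}
Let $0<\rho\le w_0$ and $m\ge1$. Consider admissible cavities with at least $m$ QN eigenvalues, counted with multiplicity, in the disc $|\om-\alpha|\le\rho\alpha$. The infimum of their lengths is
\[
\frac{2m-1}{2\gamma\alpha}\Big(\ln\frac1\rho+O(1)\Big),
\]
uniformly in $m$, $\rho$, and $\alpha$.
\end{corollary}

\begin{proof}
Let $\alpha=1$. The lower bound follows from Lemma \ref{l lower} and (\ref{e Dr}). For the upper bound, take $\om_j=1+\rho(j-\ii)/(2m)$ for $1\le j\le m$. Then $w(S)\le\rho$ and
\[
\Delta\ge\Big(\frac\rho{2m}\Big)^{2m-1}\min_j\big((j-1)!\,(m-j)!\big)^2\ge(c\rho)^{2m-1}.
\]
Now apply Theorem \ref{t main}.
\end{proof}

\section{Several frequency bands}\label{s several}

Fix frequencies $0<\alpha_1<\dots<\alpha_r$ and positive integers $m_1,\dots,m_r$. In this section, constants may depend on them. For a periodic admissible medium $\ep$ of period $d$, let $e^{d\gamma_i(\ep)}$ be the spectral radius of the transfer matrix of one period at $z=\alpha_i$. For $x\in[0,\infty)^r$ put
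\[
\mu(x)=\inf\{t\ge0:\ \text{some periodic admissible $\ep$ has }t\gamma_i(\ep)\ge x_i\text{ for all }i\}.
\]
This is the least thickness of a periodic mirror with attenuation $x_i$ at each frequency $\alpha_i$. The function $\mu$ is monotone and homogeneous. By Lemma \ref{l growth}, $\mu(x)\ge\max_ix_i/(\gamma\alpha_i)$, with equality if $r=1$.

\begin{lemma}\label{l control}
Every element of $SL_2(\RR)^r$ has the form $(T(\alpha_i))_{i=1}^r$ for a layered slab. Moreover, for each $i$ there is a continuous family of layered slabs $\Pi_i(\phi)$, $0\le\phi\le2\pi$, of positive length, with $T(\alpha_i)=R(\phi)$ and $T(\alpha_k)=I$ for $k\ne i$.
\end{lemma}

\begin{proof}
We use a standard controllability argument \cite{JS}. By (\ref{e Y}), a layer of permittivity $\ep_k$ and thickness $t$ acts as $\exp(tB_k)$, where $B_1,B_2\in\mathfrak{sl}_2(\RR)^r$. The span of $B_1$ and $B_2$ contains $(\alpha_iJ_\pm)_i$, where $J_\pm$ are the two off-diagonal matrix units. Commutators give $(\alpha_i^{2n+1}J_\pm)_i$ for all $n\ge0$. Since the $\alpha_i^2$ are distinct and nonzero, $B_1$ and $B_2$ generate the whole Lie algebra.

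Let $\mathcal S$ be the semigroup of tuples produced by layered slabs. Each group $\{\exp(tB_k)\}$ has compact closure. Hence the closure of $\mathcal S$ is a group, and so it equals $SL_2(\RR)^r$.

Because $B_1,B_2$ generate the Lie algebra, Krener's theorem \cite{Kr} provides a product $\exp(t_1B_{k_1})\cdots\exp(t_nB_{k_n})$ which is a submersion in $(t_1,\dots,t_n)$ near a point with positive coordinates. By density, some $g\in\mathcal S$ has its inverse in the image of this neighborhood. Append the slab for $g$. The implicit function theorem then realizes all tuples near the identity by layered slabs that depend continuously on the tuple. Both claims follow by concatenation, since the group is connected and $R(\phi)=R(\phi/N)^N$.
\end{proof}

In particular, $\mu$ is finite.

\begin{lemma}\label{l align}
Let $n$ admissible slabs have total length $l$ and transfer matrices $T_1,\dots,T_n$. Then there is a periodic admissible medium $\ep$ of period $d\le l+n+1$ such that
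\[
d\,\gamma_i(\ep)\ge\sum_{k}\ln\|T_k(\alpha_i)\|-C(n+1)\qquad(1\le i\le r).
\]
Consequently, $\mu(x+x')\le\mu(x)+\mu(x')$.
\end{lemma}

\begin{proof}
For small $c$ and arbitrary phases $\theta_i$, some $t\in[0,1]$ satisfies $|\cos(\alpha_in_1t+\theta_i)|\ge c$ for all $i$. Indeed, each exceptional set has measure less than $1/r$.

Follow one real vector at each frequency. Before each slab, insert a layer of $\ep_1$ of thickness at most $1$. By the preceding remark, it can be chosen so that the $k$-th slab stretches the $i$-th vector by at least $c\|T_k(\alpha_i)\|$, for all $i$. The total matrix then satisfies $\|T(\alpha_i)\|\ge c^n\prod_k\|T_k(\alpha_i)\|$.

For $T\in SL_2(\RR)$, the trace of $R(\phi)T$ is a sinusoid in $\phi$ of amplitude at least $\|T\|$. One more layer therefore makes the modulus of each trace at least $c\|T(\alpha_i)\|$. Periodic repetition gives the required medium.

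To obtain subadditivity, let $t,t'$ and two periodic media be as in the definitions of $\mu(x)$ and $\mu(x')$. Apply the first claim to two slabs made of whole periods, of lengths $Nt+O(1)$ and $Nt'+O(1)$, and let $N\to\infty$.
\end{proof}

\begin{theorem}\label{t several}
Let $S$ be the union of lists $S_1,\dots,S_r$, where $S_i$ has $m_i$ points. Put $x_i=\frac12\ln(1/\Delta(S_i))$, with the reference frequency $\alpha_i$. Then
\[
L(S)=(1+o(1))\,\mu(x_1,\dots,x_r)
\]
as the points of each $S_i$ tend to $\alpha_i$ in an arbitrary way.
\end{theorem}

\begin{proof}
By (\ref{e Dr}), all $x_i$ tend to infinity.

\emph{Lower bound.} Let a cavity of length $l$ realize $S$. Fix $h\ge1$, and cut the cavity into $n=\lceil l/h\rceil$ slabs of length at most $h$. In a disc around $\alpha_i$ whose radius depends on $h$, their matrices satisfy $\|T_k(z)\|\le2\|T_k(\alpha_i)\|$. Inequality (\ref{e G}) and the maximum principle for $F/p_{S_i}$ give
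\[
x_i\le\sum_k\ln\|T_k(\alpha_i)\|+n\ln2+C_h .
\]
By Lemma \ref{l align}, $\mu(x)\le(1+C/h)\,l+C_h'$. Since $h$ is arbitrary, $\liminf L(S)/\mu(x)\ge1$.

\emph{Upper bound.} Fix $\eta>0$. It suffices to prove the following claim: if $\ep$ is a fixed periodic admissible medium with all $\gamma_i=\gamma_i(\ep)>0$, then eventually
\begin{equation}\label{e claim}
L(S)\le l_0+O(1),\qquad l_0=(1+\eta)\max_i\frac{x_i}{\gamma_i}.
\end{equation}
Indeed, normalize $x$ so that $\max_ix_i=1$, and round its coordinates up to positive multiples of $\eta$. This increases $\mu$ by at most $C\eta$ and leaves finitely many vectors. Apply (\ref{e claim}) to an almost optimal medium for each of them, and then let $\eta\to0$.

We prove the claim, allowing constants to depend on $\ep$. Replace a short initial piece of the medium by a layer of $\ep_1$. Choose its thickness so that the solution with $Y(0)=(0,1)^\top$ is not the decaying Floquet solution at any $\alpha_i$. Truncate the result at length $l_0$ and call it cavity $0$.

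We obtain cavity $i$ from cavity $i-1$ by inserting $m_i$ slabs of the family $\Pi_i$. All slabs inserted earlier have transfer matrix $I$ at $\alpha_i$. So at this frequency cavity $i-1$ has solutions $Y^\pm$ as in (\ref{e pm}), with rate $\gamma_i$ and uniform constants. Given parameters $b,\ell\in\RR^{m_i}$, let $t_{m_i}$ be the outer end of cavity $i-1$, and put $t_{j-1}=t_j-\ell_j$. Insert $\Pi_i(\phi(t_{j-1},b_j))$ at $t_{j-1}$, where $\phi$ is given by (\ref{e phi}) for these solutions.

Let $C_1$ exceed the total length of all inserted slabs. We restrict each set of parameters by $\ell_j>2C_1$ and $\sum_j\ell_j\le l_0-C_1$. The final cavity and its length depend continuously on all parameters, the former in the $L^1$ norm.

Now fix $i$ and cut the final cavity at the distances $\ell_j+\dots+\ell_{m_i}\pm C_1$ from its outer end. The $j$-th slab of type $i$, together with everything inserted into it later, lies between the $j$-th pair of cuts. Take this section as $Z_j$ and the remaining sections as mirrors.

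Later insertions also have transfer matrix $I$ at $\alpha_i$. Hence $Y^\pm$ extend as solutions through those insertions that lie outside the slabs of type $i$. At both ends of $Z_j$, use the values of $e^{\mp\gamma_it_{j-1}}Y^\pm$ as the basis. At the inner and outer ends of the cavity, use $Y^\pm$ and $e^{\mp\gamma_it_{m_i}}Y^\pm$, respectively. These bases are uniformly bounded.

The bases also depend continuously on all parameters. To see this, continue the solutions $Y^\pm$ of a given mirror to the outer end. Their Cauchy data there are the same in the final cavity as in cavity $i$, where they vary continuously. The cuts and the final cavity vary continuously as well.

At $z=\alpha_i$, the mirror matrices are $\diag(e^{\gamma_i\ell_j},e^{-\gamma_i\ell_j})$, with $\ell_0=t_0$. The first row of $Z_j$ is given by (\ref{e row}). Each mirror consists of boundedly many pieces of $\ep$, of total length $\ell_j+O(1)$, and of other pieces of bounded total length. Floquet theory therefore gives the norm bound in (R1). After scaling $\alpha_i$ to $1$, both (R1) and (R2) hold uniformly in $l_0$ and in the parameters.

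Lemma \ref{l reduce} now gives $r$ chains, which depend continuously on all parameters. In the original units, the bound (\ref{e sum}) for the $i$-th chain reads
\[
\sum_j\ell_j\le(1+o(1))\,x_i/\gamma_i .
\]
The right side is eventually less than $l_0-C_1$. By Lemma \ref{l degree}, one choice of parameters realizes all the lists $S_i$. The resulting cavity has length at most $l_0+C_1$, which proves (\ref{e claim}).
\end{proof}

\section{Conclusions}

We have studied how much space a 1-D cavity with two-sided bounds on the permittivity needs in order to have prescribed QN eigenvalues. For a narrow group with a small total decay rate, the answer is governed by the single quantity $\Delta$, up to the error in (\ref{e main}). A two-material periodic mirror with $m$ inserted layers realizes the group exactly, and its length is minimal to the same accuracy.

At a fixed length, degeneracy sharply reduces the attainable Q-factor. In the range of Theorem \ref{t ep}, multiplicity $m$ replaces the best Q-factor by its root of order $2m-1$, up to a bounded factor. When the outer permittivity lies outside the allowed range, this law and a sum rule determine the largest multiplicity asymptotically. For a fixed number of high-Q resonances near several frequencies, the minimal length is asymptotically that of the best periodic mirror with the required attenuations.

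Several questions remain. We have not determined the bounded factor in (\ref{e ep}) or described the exact minimizers. We have no closed formula for $\mu$ when $r\ge2$. Finally, for $\ep_1\le\ep_\infty\le\ep_2$ and groups whose total decay rate is not small, we have proved only the lower bound on the length.

\begin{thebibliography}{99}

\bibitem{Am} H. Ammari, E.O. Hiltunen, B. Li, P. Liu, J. Qiu, Y. Shao, A. Uhlmann. \emph{Non-Hermitian Fabry--P\'erot resonances}. arXiv:2601.19855.

\bibitem{AT} Yu. Arlinski\u{\i}, E. Tsekanovski\u{\i}. \emph{Non-self-adjoint Jacobi matrices with a rank-one imaginary part}. J. Funct. Anal., 241 (2006), 383--438.

\bibitem{Co} S.B. Cohn. \emph{Direct-coupled-resonator filters}. Proc. IRE, 45 (1957), 187--196.

\bibitem{CS} W. Craig, B. Simon. \emph{Subharmonicity of the Lyaponov index}. Duke Math. J., 50 (1983), 551--560.

\bibitem{Fa} R.M. Fano. \emph{Theoretical limitations on the broadband matching of arbitrary impedances}. J. Franklin Inst., 249 (1950), 57--83, 139--154.

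\bibitem{GS} M. Goldstein, W. Schlag. \emph{H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions}. Ann. of Math., 154 (2001), 155--203.

\bibitem{JS} V. Jurdjevic, H.J. Sussmann. \emph{Control systems on Lie groups}. J. Differential Equations, 12 (1972), 313--329.

\bibitem{K1} I.M. Karabash. \emph{Nonlinear eigenvalue problem for optimal resonances in optical cavities}. arXiv:1207.6073.

\bibitem{K2} I.M. Karabash. \emph{Optimization of quasi-normal eigenvalues for 1-D wave equations in inhomogeneous media; description of optimal structures}. arXiv:1103.4117.

\bibitem{KKV} I.M. Karabash, H. Koch, I.V. Verbytskyi. \emph{Pareto optimization of resonances and minimum-time control}. arXiv:1808.09186.

\bibitem{KN} M.G. Krein, A.A. Nudelman. \emph{On direct and inverse problems for the boundary dissipation frequencies of a nonuniform string}. Dokl. Akad. Nauk SSSR, 247 (1979), 1046--1049.

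\bibitem{Kr} A.J. Krener. \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}. SIAM J. Control, 12 (1974), 43--52.

\bibitem{Ma} M. Margaliot. \emph{Stability analysis of switched systems using variational principles: an introduction}. Automatica, 42 (2006), 2059--2077.

\bibitem{Mw} J. Mawhin. \emph{Leray--Schauder degree: a half century of extensions and applications}. Topol. Methods Nonlinear Anal., 14 (1999), 195--228.

\bibitem{Mi} D.A.B. Miller. \emph{Fundamental limit to linear one-dimensional slow light structures}. Phys. Rev. Lett., 99 (2007), 203903.

\bibitem{OW} B. Osting, M.I. Weinstein. \emph{Long-lived scattering resonances and Bragg structures}. arXiv:1301.3600.

\bibitem{P} A. Pick et al. \emph{General theory of spontaneous emission near exceptional points}. arXiv:1604.06478.

\bibitem{W1} J. Wiersig. \emph{Enhancing the sensitivity of frequency and energy splitting detection by using exceptional points}. Phys. Rev. Lett., 112 (2014), 203901.

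\bibitem{W2} J. Wiersig. \emph{Rank-one loss maximizes the spectral response strength of passive full-order exceptional points}. arXiv:2610.31268.

\end{thebibliography}

\end{document}
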